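\documentclass[twocolumn]{article}
\usepackage[margin=1.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Dec}{Dec}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Accuracy versus Complexity in Resilient Multi-Dimensional Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
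This paper studies how much computation resilient consensus in $\R^d$ needs to end near the convex hull of the benign initial states, when each benign agent has at most $F$ Byzantine in-neighbors. Errors are relative to the diameter of these states. We first give conditions under which scalar trimming along many directions controls the error. They yield a protocol that needs a shared random seed and a bound $n$ on the network size and dimension, but not the topology. On every $(2F+1)$-robust network, with high probability, it comes within $\eps$ of a Helly-type benchmark at cost $n^{O(1/\eps^2)}$. The benchmark vanishes on a class that we call Helly networks. We then prove lower bounds for this class. Unless $\mathrm{NP}=\mathrm{RP}$, no protocol attains error $\eps$ at cost polynomial in $n$ and $1/\eps$, even with known topology and robustness $(1-\gamma)dF/2$, for any fixed $\gamma>0$. Under the randomized Exponential Time Hypothesis, the exponent $1/\eps^2$ cannot be lowered to $1/\eps^{2-\gamma}$. The lower bounds count the processing of the topology, and let the attacker choose the faulty agents after seeing the random bits.
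\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

In resilient consensus, the benign agents of a network must agree on a value that faulty agents cannot pull far from the benign data. For scalar states, it is enough to discard extreme values (\citealp{dolev}). This works on every $(2F+1)$-robust network in which each benign agent has at most $F$ faulty in-neighbors (\citealp{leblanc}), and an update costs little more than a sort.

For states in $\R^d$, the natural target is the convex hull of the benign initial states. Trimming each coordinate only keeps the result in a box around this hull. The algorithms that stay inside the hull compute \emph{safe points} of the received states (\citealp{mendes,vaidyagarg,vaidya,abbascenter}), and need robustness of about $(d+1)F$. \citet{yan} find such points by a linear program whose size is exponential in $F$. They regard the high cost as a basic limitation of this line of work, and suggest that accuracy must be traded against complexity. They also propose to allow a distance $\delta$ from the hull in exchange for cheaper updates.

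The evidence for such a trade-off was the cost of safe points, and this evidence has disappeared. After the approximations of \citet{cherapanamjeri} and \citet{dutta}, a recent preprint reports a randomized polynomial-time algorithm for exact Tverberg partitions (\citealp{tverberg}). However, local safe points are only one method, and they need not exist when an agent has few in-neighbors. Two questions about the problem itself remain. If the network carries enough information to approach the hull, can it do so efficiently? If not, what does a given accuracy cost?

This paper answers both questions. Its contributions are as follows.

1) We consider a class of protocols that run scalar trimming along a redundant set of directions and recover a vector by linear programming. We give conditions on the directions under which the error is close to a benchmark $\delta^*$ of the instance (Theorem~\ref{thm:general}). This benchmark is an error that no protocol can avoid on the benign subnetwork. The networks on which it always vanishes are called \emph{Helly networks}.

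2) We show that $n^{O(1/\eps^2)}$ shared random directions meet these conditions with high probability, where $n$ bounds the number of agents and the dimension. On every $(2F+1)$-robust network, the error is then at most $\delta^*+\eps\rho$, where $\rho$ is the diameter of the benign initial states (Theorem~\ref{thm:scheme}). For fixed $\eps$, the number of steps, the message size and the local computation are all polynomial.

3) Our main result is that the trade-off is real, and that the exponent $2$ is optimal (Theorem~\ref{thm:hard}). Unless $\mathrm{NP}=\mathrm{RP}$, error $\eps\rho$ cannot be reached on Helly networks at cost polynomial in $n$ and $1/\eps$. This holds for every $F\ge1$, for protocols with memory and full knowledge of the topology, and for robustness up to $(1-\gamma)dF/2$. Under the randomized Exponential Time Hypothesis, cost $n^{O(1/\eps^{2-\gamma})}$ is also impossible. Here $\gamma>0$ is any constant, the cost includes the processing of the topology, and the faulty set may depend on the random bits.

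Sections~\ref{sec:pre} and~\ref{sec:form} fix the model and the benchmark. Section~\ref{sec:general} treats the general class of protocols, and Section~\ref{sec:alg} chooses the directions. Section~\ref{sec:hard} gives the lower bounds, and Section~\ref{sec:conclusion} concludes. Longer proofs are in the appendices.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:pre}

\subsection{Graph theory}
The network is a digraph $\G=(\V,\mathcal E)$ on $N$ agents. We say that $i$ \emph{listens to} $j$ if $j$ is an in-neighbor of $i$.

\begin{definition}[Closed sets and robustness]
A nonempty set $\cS\subset\V$ is \emph{$s$-closed} if each of its agents has at most $s$ in-neighbors outside $\cS$. The network is \emph{$r$-robust} if any two $(r-1)$-closed sets intersect.
\end{definition}

This is a restatement of the robustness of \citet{leblanc}.

\subsection{Attack model}\label{sec:attack}
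An integer $F\ge1$ is known to all agents. We use the $F$-local Byzantine model of \citet{leblanc}: each benign agent has at most $F$ faulty in-neighbors. Thus the benign set $\B$ can be any $F$-closed set, and we call such sets \emph{admissible}. Faulty agents may collude and may send different messages to different agents.

The initial states of all $N$ agents are fixed first. The attacker then sees all random bits of the protocol, and chooses $\B$ and the faulty messages. A randomized protocol therefore succeeds only if its guarantee holds for all admissible sets at once.

\begin{remark}
No bound is placed on the in-neighborhoods of faulty agents, whereas \citet{yan} impose the bound at every agent. Our protocol also covers their version and the $F$-total model. Our lower bounds are claimed only for the model above.
\end{remark}

\subsection{Notations}
Norms and distances are Euclidean, and $[m]=\{1,\dots,m\}$. Agent $i$ has state $x^i(k)\in\R^d$ at step $k$. For a nonempty $\cS\subset\V$, let
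\[
\Xi_\cS\triangleq\Conv\{x^i(0):i\in\cS\},
\]
and let $\rho_\cS$ be the diameter of $\Xi_\cS$. In statements about cost, the initial states are fixed-point numbers of a known length $b$, and cost means the total number of bit operations.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Formulation}\label{sec:form}

The agents communicate in synchronous steps, and may store and send more than their states. The objective is that of \citet{yan}.

\begin{definition}[Resilient consensus]\label{def:consensus}
The benign agents achieve resilient consensus \emph{with error $\delta$} if the following hold.
\begin{enumerate}
\item \emph{Agreement:} all $x^i(k)$, $i\in\B$, converge to one point.
\item \emph{$\delta$-Validity:} $\dist(x^i(k),\Xi_\B)\le\delta$ for all $i\in\B$ and all $k$.
\end{enumerate}
\end{definition}

Part of the error comes from not knowing $\B$, and has nothing to do with computation. The next definition measures this part.

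\begin{definition}\label{def:core}
A \emph{core} of an admissible set $\B$ is a nonempty $\cS\subset\B$ in which each agent has at most $F$ in-neighbors in $\B\setminus\cS$. Let
\[
\delta^*(\B)\triangleq\min_{p\in\R^d}\ \max_{\cS\text{ a core of }\B}\dist(p,\Xi_\cS).
\]
The network is a \emph{Helly network} if, for every admissible $\B$, any $d+1$ cores of $\B$ (not necessarily distinct) have a common agent.
\end{definition}

The set $\B$ is itself a core, and every core is $2F$-closed.

\begin{proposition}\label{prop:benchmark}
The following statements hold.
\begin{enumerate}
\item Suppose a protocol runs on the subnetwork induced by $\B$, and reaches agreement when all agents follow it. Then some $F$-local attack on this subnetwork causes an error of at least $\delta^*(\B)$.
\item The network is a Helly network if and only if $\delta^*(\B)=0$ for all admissible $\B$ and all initial states.
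\item Let the network be $r$-robust with $r\ge2F+1$, and put $\mu=\lfloor(r-1)/F\rfloor-1$. Then any $2\mu$ cores of $\B$ have a common agent, and $\delta^*(\B)\le\rho_\B/\sqrt{2\mu}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:benchmark}. By the third statement, robustness $(\lceil\frac{d+1}{2}\rceil+1)F+1$ already gives a Helly network. This includes all $((d+1)F+1)$-robust networks. We ask for the cost of reaching error $\delta^*(\B)+\eps\rho_\B$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sufficient Conditions for Accurate Resilient Consensus}\label{sec:general}

Let the agents share an integer $n\ge N$ and rational directions $g_1,\dots,g_M\in\R^d$. Each agent estimates how far $\Xi_\B$ extends in each direction, and then picks the point that exceeds these estimates least. For $h\in\R^M$, put
\begin{equation}\label{eq:phi}
\varphi_h(p)\triangleq\max_{\ell\in[M]}\big(\ip{g_\ell}{p}-h_\ell\big).
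\end{equation}
Let $\Dec(h)$ be the lexicographically smallest minimizer of $\varphi_h$. It is found by $d+1$ linear programs in $d+1$ variables. The protocol is given in Algorithm~\ref{alg:main}.

\begin{algorithm}[t]
\caption{Protocol for benign agent $i$}\label{alg:main}
Set $h^i_\ell=\ip{g_\ell}{x^i(0)}$ for $\ell\in[M]$. Then repeat the following \emph{epoch}.

\smallskip
1: Set $\overline h^i=\underline h^i=h^i$.

\smallskip
2: In each of $n$ steps, send $(\overline h^i,\underline h^i)$ to the out-neighbors. Replace any missing or ill-formed received entry by the agent's own. Then, if there are more than $F$ in-neighbors, for each $\ell$:
\begin{itemize}
\item[a)] raise $\overline h^i_\ell$ to the $(F+1)$-th largest received $\overline h^j_\ell$, if that is larger;
\item[b)] lower $\underline h^i_\ell$ to the $(F+1)$-th smallest received $\underline h^j_\ell$, if that is smaller.
\end{itemize}
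3: In the first epoch, set $h^i=\overline h^i$. In later epochs, set $h^i=(\overline h^i+\underline h^i)/2$.

\smallskip
4: Set the state to $\Dec(h^i)$, if it exists. The state is held between these updates.
\end{algorithm}

\begin{theorem}\label{thm:general}
Let $\B$ be admissible, and write $\rho=\rho_\B$. Suppose that for some $T>1$ and $\omega\ge1$ the following conditions hold.
\begin{enumerate}
\item[\rm C1:] {\rm(Topology)} Any two cores of $\B$ intersect.
\item[\rm C2:] {\rm(Bounded gain)} For all $\ell$ and all $y,y'\in\Xi_\B$,
\[
\ip{g_\ell}{y-y'}\le T\|y-y'\|+6\omega\rho .
\]
\item[\rm C3:] {\rm(Detection)} For each $p\notin\Xi_\B$ there is an $\ell$ such that, for all $y\in\Xi_\B$,
\[
\ip{g_\ell}{p-y}\ge(T-1)\dist(p,\Xi_\B)-3\omega\rho .
\]
\end{enumerate}
Then, whatever the faulty agents send:

(1) Algorithm~\ref{alg:main} achieves resilient consensus with error
\[
\delta=\delta^*(\B)+\frac{10\,\omega}{T-1}\,\rho .
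\]

(2) After $m\ge1$ epochs, any two benign states are within $C_g2^{-m}\rho$. Here $C_g$ depends only on the directions. If their entries are multiples of $1/d$ of absolute value at most $G\ge2$, then $\log C_g=O(d\log(dG))$.
\end{theorem}

The proof is in Appendix~\ref{app:general}. Condition C1 does not involve $d$, and it holds on every $(2F+1)$-robust network and every Helly network. Condition C3 makes $\varphi_h$ large at points far from $\Xi_\B$. Condition C2 keeps $\varphi_h$ small at a point that is near the hull of every core. The gains $T$ and $T-1$ nearly agree, which is why $\delta^*$ appears with coefficient one.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{An Approximation Scheme}\label{sec:alg}

\subsection{Choice of the directions}
Let $n\ge\max\{N,d,8\}$ and $\eps\in(0,1]$. Put
\begin{equation}\label{eq:param}
\begin{gathered}
\omega=\sqrt{\ln n},\qquad T=1+10\omega/\eps,\\
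M_0=128\,nT^3e^{T^2/2},
\end{gathered}
\end{equation}
and take an integer $M\in[M_0,2M_0]$. Thus $M=n^{O(1/\eps^2)}$. Draw independent standard Gaussian vectors $\hat g_1,\dots,\hat g_M$ from the shared seed. Obtain $g_\ell$ by rounding each entry of $\hat g_\ell$ to the nearest multiple of $1/d$.

\begin{lemma}\label{lem:directions}
Fix the initial states of all agents. With probability at least $1-1/n$, conditions {\rm C2} and {\rm C3} hold for all nonempty $\B\subset\V$ at once, and all entries of the directions are $O(T)$.
\end{lemma}

The proof is in Appendix~\ref{app:directions}.

\subsection{Performance analysis}

\begin{theorem}\label{thm:scheme}
Let the network be $(2F+1)$-robust or a Helly network. Run Algorithm~\ref{alg:main} with the directions above. With probability at least $1-1/n$, the following hold for every admissible $\B$ and every behavior of the faulty agents.

(1) The benign agents achieve resilient consensus with error $\delta^*(\B)+\eps\rho_\B$.

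(2) For $\zeta\in(0,1)$, their states are within $\zeta\rho_\B$ of each other after
\[
O\big(n\,(d\log(n/\eps)+\log(1/\zeta))\big)
\]
steps. The cost up to that time is $n^{O(1/\eps^2)}$ times a polynomial in $b$ and $\log(1/\zeta)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:directions}, Theorem~\ref{thm:general} applies, and $10\omega/(T-1)=\eps$. This gives the error and the number of steps. Step~2 only copies numbers, and Step~3 adds one binary digit per epoch. So the format of benign entries is known in each epoch, and other entries are treated as ill-formed. Each message has $2M$ entries. Each epoch ends with $d+1$ linear programs with at most $M+d$ constraints.
\end{proof}

Proposition~\ref{prop:benchmark} now gives the following.

\begin{corollary}\label{cor:scheme}
In Theorem~\ref{thm:scheme}, the error is at most $\eps\rho_\B$ on a Helly network. On an $r$-robust network with $r\ge2F+1$, it is at most
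\[
\Big(\big(2\lfloor(r-1)/F\rfloor-2\big)^{-1/2}+\eps\Big)\rho_\B .
\]
\end{corollary}

The agents need not know $r$. The constants in \eqref{eq:param} are large, so the scheme determines the order of the complexity but is not meant for direct use.

\subsection{Comparisons with existing works}
Relaxed hull validity on complete graphs was studied by \citet{xiang}. \citet{milentijevic} obtain dimension-free resilience there by using an enclosing ball in place of the hull. For general networks, \citet{yan} and \citet{abbasinterplay} split the coordinates into blocks. The result lies in a product of low-dimensional hulls, which can reach further from $\Xi_\B$ as $d$ grows. The bounds in Corollary~\ref{cor:scheme} depend on neither $d$ nor $N$.

Several ingredients are known. Step~2 is certified propagation (\citealp{koo}) applied to thresholds. Step~3 follows the amortized midpoint rule of \citet{charron}. The bound on $\delta^*$ in Proposition~\ref{prop:benchmark} is an application of the dimension-free Helly theorem of \citet{adiprasito}. The intersection condition in Definition~\ref{def:core} parallels the conditions on adversary structures of \citet{hirt}.

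%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds on the Complexity}\label{sec:hard}

An \emph{approximation protocol} for a class of networks is a randomized protocol that receives $\eps$ and stops after finitely many steps. With probability at least $2/3$, for every admissible $\B$ and every attack, its final benign states must be within $\eps\rho_\B$ of $\Xi_\B$ and of each other. Every agent may be given the whole graph, but computation on the graph counts toward the cost. We only charge the cost of the run in which all agents follow the protocol. In this section $n=\max\{N,d,8\}$.

Theorem~\ref{thm:scheme} gives an approximation protocol for all Helly networks with cost $n^{O(1/\eps^2)}\,b^{O(1)}$.

\begin{theorem}\label{thm:hard}
Fix $F\ge1$ and $\gamma\in(0,1)$.

(1) Consider the Helly networks that are $r$-robust for some $r\ge(1-\gamma)dF/2$. Unless $\mathrm{NP}=\mathrm{RP}$, they have no approximation protocol with cost polynomial in $n$, $b$ and $1/\eps$.

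(2) Fix any $r$. Under the randomized Exponential Time Hypothesis, the $r$-robust Helly networks have no approximation protocol with cost $n^{O(1/\eps^{2-\gamma})}\,b^{O(1)}$.
\end{theorem}

The hypothesis in (2) says that 3SAT with $\nu$ clauses has no bounded-error algorithm with running time $2^{o(\nu)}$ (\citealp{ipz}).

The proof builds one network from two formulas. Each formula controls a block of \emph{source} agents. If a formula is unsatisfiable, every $2F$-closed set contains almost all sources of its block, so the network is a Helly network. If a formula is satisfiable, an accurate consensus value can put only little weight on its block. When exactly one formula is satisfiable, the consensus value tells us which.

\subsection{Label Cover}
An instance $\mathcal I$ of Label Cover has a bipartite multigraph $(U,W,E)$, label sets $[\sigma]$ for $U$ and $\Z_q$ for $W$, and a map $\pi_e:[\sigma]\to\Z_q$ for each edge. The maps may be partial. A labeling $\lambda$ satisfies $e=(u,w)$ if $\pi_e(\lambda(u))=\lambda(w)$. The \emph{value} of $\mathcal I$ is the largest fraction of edges that a labeling satisfies. By padding, we assume $\sigma,q\ge3$.

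We use the following two published reductions, each with its soundness parameter set to $(\log\nu)^{-5}$.

\medskip
\noindent\textbf{Label Cover Theorem.} \emph{A 3SAT formula with at most $\nu$ clauses can be mapped to an instance of value $1$ if it is satisfiable, and of value at most $(\log\nu)^{-5}$ otherwise. This can be done in either of two ways:}
\begin{enumerate}
\item[(a)] \emph{in time polynomial in $\nu$} (\citealp{dinursteurer});
\item[(b)] \emph{in time $2^{(\log\nu)^{O(1)}}$, with $|W|\,q\le\nu^{1+o(1)}$} (\citealp{moshkovitz}).
\end{enumerate}

\subsection{Construction of the network}\label{sec:construction}
Let $\mathcal I_0,\mathcal I_1$ be two instances, and let $\Gamma\ge2$ and $\nu\ge1$ be integers. Subscripts $a\in\{0,1\}$ refer to the instances, and are dropped when one instance is under discussion. Put
\begin{equation}\label{eq:hardparam}
\begin{gathered}
P=2\Gamma+4,\qquad \kappa=\max_a|W_a|q_a,\\
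d=P+2+|W_0|q_0+|W_1|q_1,\\
t=\lceil4\ln(16(d+1))\rceil,\qquad K=(4t)^4 .
\end{gathered}
\end{equation}

\emph{Selectors.} A selector on $[m]$, $m\ge3$, has a node $(A,j)$ for each $2\le j\le m$ and each two-element set $A\subset[j]$. Its \emph{entry} is $(\{1,2\},2)$. The nodes $(A,m)$ are its \emph{exits}, and we name them by $A$. For $j<m$, the node $(A,j)$ has three successors $(A',j+1)$, one for each two-element subset $A'$ of $A\cup\{j+1\}$.

A node $(A,j)$ \emph{admits} $v\in[m]$ if $v\in A$ or $v>j$. The entry admits every $v$, and the exit $A$ admits just the elements of $A$. Moreover:
\begin{equation}\label{eq:selector}
\parbox{0.8\columnwidth}{if a node other than an exit admits $v$, then at least two of its successors admit $v$.}
\end{equation}
Indeed, two successors admit $v$ if $v\in A\cup\{j+1\}$, and all three do if $v>j+1$.

\emph{Blocks.} Block $a$ starts with a \emph{shift selector} on $\Z_q$, ordered arbitrarily. Its entry is the entry of the block. Each of its exits $A$ is followed by a separate chain of \emph{label selectors} on $[\sigma]$, one for each $u\in U$. We write $(A,u,\Lambda)$ for the exit $\Lambda$ of the selector for $u$ in this chain. All three successors of an exit are the entry of the next selector. At the end of a chain, they are the entry of the other block. So every infinite path of successors passes through both blocks.

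The network has three kinds of agents.

\emph{Relays.} Each node is made of three groups of $F$ agents, with colors $1,2,3$. For $c=1,2,3$, every agent of the node listens to the group of color $c$ in its $c$-th successor.

\emph{Sources.} Each block has
\[
Q=24(d+1)\big(2F|U|\sigma+2q+\nu\big)
\]
sources. Each source independently receives a random set $R\subset W\times\Z_q$, drawn as follows. Take $t$ independent uniform edges, with ends $w_1,\dots,w_t$ in $W$. For each $j\in[t]$, form $X_j\subset\Z_q$ by keeping each element independently with probability $1/(4t)$. Let
\[
R=\bigcup_{j=1}^t\{w_j\}\times X_j ,
\]
and redraw until $|R|\le q/2$. Every agent of the exit $(A,u,\Lambda)$ listens to those sources of its block for which
\begin{equation}\label{eq:listen}
\{w\}\times(\pi_e(\Lambda)+A)\subset R
\end{equation}
holds for some edge $e=(u,w)$ at $u$. The sum is a sumset in $\Z_q$.

\emph{Hub.} The hub has $2\Gamma+1$ groups of $F$ agents, with colors $4,\dots,P$. Every agent listens to all hub agents other than itself. Finally, the hub agents and the sources listen to the $3F$ agents of the entry of block $0$.

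\emph{Initial states.} The $d$ coordinates are $y_c$ for $c\in[P]$, then $\beta_0,\beta_1$, and $z_{a,w,v}$ for $(w,v)\in W_a\times\Z_{q_a}$. An agent of color $c$ has $y_c=1$. A source of block $a$ has $\beta_a=1$, and $z_{a,w,v}=1/J_a$ for $(w,v)\in R$. Here $J_a$ is the power of two with $q_a\le J_a^2<4q_a$. All other entries are zero. The states are nonnegative and have squared norm at most $3/2$, so $\rho_\V\le2$.

\subsection{Properties of the network}
A $\Gamma F$-closed set misses at most $\Gamma F$ of the $(2\Gamma+1)F$ hub agents. Hence the network is always $(\Gamma F+1)$-robust. The next two lemmas are proved in Appendices~\ref{app:sound} and~\ref{app:complete}.

\begin{lemma}\label{lem:sound}
If one of the two instances has value below $1/(24K)$, then the network is a Helly network with probability at least $1-e^{-\nu}$.
\end{lemma}

\begin{lemma}\label{lem:complete}
Suppose that $\mathcal I_a$ has value $1$. Let $p\in\R^d$ satisfy
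\[
\dist(p,\Xi_\B)\le\frac{1}{64(P+\sqrt\kappa)}
\]
for every admissible $\B$. Then $\beta_a(p)<\beta_{1-a}(p)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take an approximation protocol and simulate it with all agents following the rules. For every admissible $\B$, this is also a legal run with benign set $\B$. So, when the protocol succeeds, some final state is within $\eps\rho_\V$ of $\Xi_\B$ for each such $\B$. Since $\V$ is admissible, all final states are also within $\eps\rho_\V$ of each other. The final state $p$ of any one agent therefore satisfies
\begin{equation}\label{eq:simul}
\dist(p,\Xi_\B)\le2\eps\rho_\V\quad\text{for all admissible }\B .
\end{equation}

Let $\phi$ be a satisfiable formula with $\nu$ clauses. Fix one variable to $0$ and to $1$, obtaining $\phi_0$ and $\phi_1$. Map them to instances $\mathcal I_0,\mathcal I_1$, and build the network, with $\Gamma$ as specified below. Simulate the protocol with
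\[
\eps=\frac1{256(P+\lceil\sqrt\kappa\,\rceil)},
\]
and stop it if it exceeds its cost bound. Keep the formula $\phi_a$ with the smaller $\beta_a(p)$. In case of a tie or no output, keep $\phi_0$.

In both cases below, $d$ is polynomial in $\nu$. Thus $K=O(\log^4\nu)$, and $(\log\nu)^{-5}<1/(24K)$ for large $\nu$. Suppose exactly one of $\phi_0,\phi_1$ is satisfiable. By Lemma~\ref{lem:sound}, the network is a Helly network except with probability $e^{-\nu}$. By \eqref{eq:simul} and Lemma~\ref{lem:complete}, we keep the satisfiable formula with probability at least $2/3-o(1)$. A majority vote over $O(\log\nu)$ trials reduces the failure probability to $\nu^{-2}$. If both formulas are satisfiable, either choice is correct.

Repeating this for each of the at most $3\nu$ variables finds a satisfying assignment with probability $1-o(1)$. We check the assignment at the end, so an unsatisfiable formula is never accepted. It remains to bound the running time.

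(1) Use reduction (a) and $\Gamma=\lceil(\kappa+3)/\gamma\rceil$. Then $d\le2\Gamma+6+2\kappa\le2(1+\gamma)\Gamma$, so the robustness $\Gamma F+1$ is at least $(1-\gamma)dF/2$. The quantities $n$, $b$ and $1/\eps$ are polynomial in $\nu$. Hence 3SAT is in $\mathrm{RP}$.

(2) Use reduction (b) and $\Gamma=\max\{2,r\}$. Then $\log n$ and $b$ are at most $(\log\nu)^{O(1)}$, and $1/\eps^2\le\nu^{1+o(1)}$. The total time is $\exp(\nu^{1-\gamma/2+o(1)})=2^{o(\nu)}$, which contradicts the hypothesis.
\end{proof}

\begin{remark}
The faulty agents in this proof never deviate from the protocol. Their only influence is through their initial states, so message authentication does not help. On the same networks, the scalar iteration in Algorithm~\ref{alg:main} halves its range every $n$ steps. The difficulty comes entirely from the convex hull.
\end{remark}

\begin{remark}
Deciding the robustness of a graph is known to be coNP-complete (\citealp{zhang}). That result concerns the checking of a condition. In Theorem~\ref{thm:hard}, the condition is promised and reaching the consensus is hard. Choosing between two formulas is the self-reduction of \citet{selman}. The use of short label lists follows \citet{lund} and \citet{dinursafra}. \citet{dkm} prove a similar exponent $2-o(1)$ for learning halfspaces with a margin. The selectors address an obstacle specific to networks: a choice must be possible for an $F$-closed set, and yet remain binding for a $2F$-closed set.
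\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}
Under $F$-local attacks, relative error $\eps$ can be reached on Helly networks at cost $n^{O(1/\eps^2)}$. Under standard complexity assumptions, the cost cannot be polynomial in $n$ and $1/\eps$, and the power of $1/\eps$ in the exponent cannot be lowered. This establishes a trade-off of the kind suggested by \citet{yan}, although its source is the network and not the local safe point.

Three questions remain open. Our bounds do not exclude cost $2^{O(1/\eps^2)}n^{O(1)}$. They do not cover robustness between about $dF/2$ and $(d+1)F$, where every network is a Helly network but local safe points need not exist. They also do not cover a fixed network that can be preprocessed at no cost.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
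\appendix

\section{Proof of Proposition~\ref{prop:benchmark}}\label{app:benchmark}

(1) The cores of $\B$ are exactly the admissible sets of the induced subnetwork. Let $p$ be the limit when all agents follow the protocol. Some core $\cS$ has $\dist(p,\Xi_\cS)\ge\delta^*(\B)$. The same run is legal with $\cS$ as the benign set.

(2) In a Helly network, any $d+1$ of the hulls $\Xi_\cS$ share a point. By Helly's theorem, all of them do.

Conversely, let the cores $\cS_0,\dots,\cS_d$ have no common agent. Take a nondegenerate simplex with vertices $v_0,\dots,v_d$. Place each agent $i$ at a vertex $v_j$ with $i\notin\cS_j$. Then $\Xi_{\cS_j}$ lies in the facet opposite $v_j$. The facets have no common point, so $\delta^*(\B)>0$.

(3) A nonempty intersection of at most $\mu$ cores is $(\mu+1)F$-closed, and $(\mu+1)F\le r-1$. Given $j$ cores with $2\le j\le2\mu$, split them into two nonempty groups of size at most $\mu$. By induction on $j$, each group has a nonempty intersection. By robustness, these two intersections meet.

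For the bound on $\delta^*$, fix $o\in\Xi_\B$. For $0\le j\le2\mu$, let $D_j$ be the largest squared distance from $o$ to an intersection of $j$ hulls of cores. Then $D_0=0$ and $D_{2\mu}\le\rho_\B^2$. So some $j<2\mu$ has $D_{j+1}-D_j\le\rho_\B^2/(2\mu)$. Let $C$ be an intersection attaining $D_j$, and let $p$ be its point nearest to $o$. For any core $\cS$, let $p'$ be the point of $C\cap\Xi_\cS$ nearest to $o$. Since $p'\in C$,
\[
\|p-p'\|^2\le\|p'-o\|^2-\|p-o\|^2\le D_{j+1}-D_j .
\]
Hence $\dist(p,\Xi_\cS)\le\rho_\B/\sqrt{2\mu}$. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

We first describe one epoch in one direction $\ell$.

\begin{lemma}\label{lem:epoch}
Let $v_i$, $i\in\B$, be the values $h^i_\ell$ at the start of an epoch. Let $v^-$ and $v^+$ be the smallest and largest of them, and put
\[
\theta=\min_{\cS\text{ a core}}\ \max_{i\in\cS}v_i .
\]
Under {\rm C1}, after Step~2 every benign agent has
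\[
v^-\le\underline h^i_\ell\le\theta\le\overline h^i_\ell\le v^+ .
\]
\end{lemma}

\begin{proof}
Among any $F+1$ received values, one comes from a benign agent. The outer inequalities follow by induction on the steps.

Let $\cS$ be the set of benign agents whose current $\overline h^i_\ell$ is below $\theta$. This set never grows. It is not a core, because $v_i<\theta$ on it. So, if it is nonempty, one of its agents has $F+1$ in-neighbors in $\B\setminus\cS$. That agent leaves $\cS$ in the next step. Hence $\cS$ is empty after $n$ steps.

By symmetry, $\underline h^i_\ell\le\max_{\cS}\min_{j\in\cS}v_j$, where the maximum is over cores. This is at most $\theta$, since any two cores intersect.
\end{proof}

\noindent\textbf{Part I: $\delta$-validity.}
During the first epoch the states are the initial ones. For each $\ell$, put
\begin{align*}
h^-_\ell&=\min_{\cS\text{ a core}}\ \max_{y\in\Xi_\cS}\ip{g_\ell}{y},\\
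h^+_\ell&=\max_{y\in\Xi_\B}\ip{g_\ell}{y}.
\end{align*}
By Lemma~\ref{lem:epoch}, $h^-\le h^i\le h^+$ entrywise for all benign $i$ after the first epoch. Later values stay within the range of the earlier benign values, so this remains true.

Fix any $h$ with $h^-\le h\le h^+$. By C3,
\begin{equation}\label{eq:lower}
\varphi_h(p)\ge(T-1)\dist(p,\Xi_\B)-3\omega\rho
\end{equation}
for $p\notin\Xi_\B$. In particular, $\varphi_h(p)\to\infty$ as $\|p\|\to\infty$. The same then holds for every $h\in\R^M$, so $\Dec$ is defined everywhere.

Let $p^*$ attain $\delta^*=\delta^*(\B)$. Projection onto $\Xi_\B$ does not increase the distance to any $\Xi_\cS\subset\Xi_\B$, so we may take $p^*\in\Xi_\B$. In particular $\delta^*\le\rho$. For each $\ell$, take a core $\cS$ attaining $h^-_\ell$, and take $y\in\Xi_\cS$ with $\|p^*-y\|\le\delta^*$. By C2,
\[
\ip{g_\ell}{p^*}-h_\ell\le\ip{g_\ell}{p^*-y}\le T\delta^*+6\omega\rho .
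\]
Thus $\min\varphi_h\le T\delta^*+6\omega\rho$. Together with \eqref{eq:lower}, this gives
\[
\dist(\Dec(h),\Xi_\B)\le\frac{T\delta^*+9\omega\rho}{T-1}\le\delta^*+\frac{10\omega\rho}{T-1}.
\]

\noindent\textbf{Part II: agreement.}
In every epoch after the first, Lemma~\ref{lem:epoch} puts the new benign values in
\[
\big[(v^-+\theta)/2,\ (v^++\theta)/2\big].
\]
So the ranges are nested, and their lengths at least halve. The vectors $h^i$ converge to a common limit, and after $m$ epochs
\begin{equation}\label{eq:range}
\|h^i-h^j\|_\infty\le2^{1-m}\rho\max_\ell\|g_\ell\| .
\end{equation}

It remains to show that $\Dec$ is Lipschitz. Let $\xi(h)=(\min\varphi_h,\Dec(h))$. This is the lexicographically smallest point of the polyhedron
\[
\{(\tau,p):\ \ip{g_\ell}{p}-\tau\le h_\ell\ \text{ for all }\ell\}.
\]
By the error bound of \citet{hoffman}, a nonempty polyhedron with a fixed constraint matrix is a Lipschitz function of its right-hand side, in the Hausdorff distance. So the first coordinate of $\xi(h)$ is continuous in $h$. Adding the constraint that this coordinate is minimal, and repeating, shows that $\xi$ is continuous.

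The point $\xi(h)$ is a vertex. Hence $\xi(h)=A_I^{-1}h_I$ for some nonsingular submatrix $A_I$ of order $d+1$ of the constraint matrix. A continuous selection of finitely many linear maps is Lipschitz, with the largest of their norms as a constant. With \eqref{eq:range}, this proves agreement and the stated rate.

Finally, under the assumption on the entries, $dA_I$ is an integer matrix with entries at most $dG$ in absolute value. By Cramer's rule, the entries of $A_I^{-1}$ are at most $d\cdot d!\,(dG)^d$ in absolute value. Thus $\log C_g=O(d\log(dG))$. \qed

\section{Proof of Lemma~\ref{lem:directions}}\label{app:directions}

Note that $\omega^2\ge2$, $T\ge15$, and $\|g_\ell-\hat g_\ell\|\le1$. For integers $m\ge0$, put $T_m^2=2\ln M+8m\omega^2$. By \eqref{eq:param},
\[
T_0^2\le T^2+2\omega^2+6\ln T+12\le(T+\omega)^2 .
\]
The last step uses $T\omega\ge10\omega^2\ge\omega^2+12$ and $T\omega\ge6\ln T$.

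A Gaussian entry exceeds $T_1=O(T)$ in absolute value with probability at most $2/(Mn^4)$. So the bound on the entries fails with probability at most $2/n^3$.

\medskip
\noindent\textbf{Condition C2.}
For $m\ge1$, there are at most $n^{2m}$ vectors $\bar v$ that are averages of $m$ differences $x^i(0)-x^j(0)$. By the Gaussian tail bound,
\begin{equation}\label{eq:event}
\ip{\hat g_\ell}{\bar v}\le T_m\|\bar v\|\quad\text{for all }m,\ \ell,\ \bar v,
\end{equation}
except with probability
\[
\sum_{m\ge1}Mn^{2m}e^{-T_m^2/2}=\sum_{m\ge1}n^{-2m}\le2/n^2 .
\]

Assume \eqref{eq:event}. Fix $\B$, write $\rho=\rho_\B$, and let $v=y-y'\ne0$ with $y,y'\in\Xi_\B$. We use Maurey's sampling argument (\citealp{pisier}). The vector $v$ is the mean of a random difference of two initial states in $\B$. The average $\bar v$ of $m$ independent copies has mean $v$, and $\mathbb E\|\bar v\|^2\le\|v\|^2+\rho^2/m$. Taking expectations in \eqref{eq:event},
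\[
\ip{\hat g_\ell}{v}\le\sqrt{(T_0^2+8m\omega^2)(\|v\|^2+\rho^2/m)} .
\]
Choose $m=\lceil T_0\rho/(\sqrt8\,\omega\|v\|)\rceil$. Since $\|v\|\le\rho$, the expression under the root is at most
\[
T_0^2\|v\|^2+2\sqrt8\,T_0\|v\|\omega\rho+16\omega^2\rho^2 ,
\]
which is at most $(T_0\|v\|+4\omega\rho)^2$. Thus $\ip{\hat g_\ell}{v}\le T\|v\|+5\omega\rho$. Rounding adds at most $\|v\|\le\omega\rho$, and C2 follows.

\medskip
\noindent\textbf{Condition C3.}
Fix $\B$. For $p\in\R^d$ and $\tau\in\R$, consider the set
\[
\mathcal R_{p,\tau}=\Big\{g:\ \ip gp-\tau\ge\max_{y\in\Xi_\B}\ip gy\Big\}.
\]
These sets compare a $(d+1)$-dimensional space of functions of $g$ with one fixed function. So they have VC dimension at most $d+1$ (\citealp{dudley}).

We use the net theorem of \citet{blumer}. For a family of VC dimension at most $D$, a sample of at least
\[
\max\Big\{\frac4\alpha\log_2\frac2\eta,\ \frac{8D}\alpha\log_2\frac{13}\alpha\Big\}
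\]
independent points meets every set of measure greater than $\alpha$, with probability at least $1-\eta$. Take $\alpha=e^{-T^2/2}/(8T)$ and $\eta=2^{-n}/(2n)$. Then $\log_2(2/\eta)\le2n$, $\log_2(13/\alpha)\le T^2$ and $d+1\le2n$, so $M_0$ points suffice. A union bound over $\B$ shows that the conclusion holds for all $\B$, except with probability $1/(2n)$.

Now let $p$ be at distance $\Delta>0$ from $\Xi_\B$. Let $p'$ be its projection onto $\Xi_\B$, and put $e=(p-p')/\Delta$. For $i\in\B$, write
\[
p-x^i(0)=s_ie+v_i,\qquad v_i\perp e .
\]
Then $s_i\ge\Delta$ and $\|v_i\|\le\rho$. For a standard Gaussian $g$, the event $\ip ge\ge T$ has probability at least $e^{-T^2/2}/(4T)=2\alpha$. It is independent of the event that $\ip g{v_i}\ge-2\omega\rho$ for all $i\in\B$. The latter has probability at least $1-n\cdot n^{-2}>1/2$.

Hence $\mathcal R_{p,\tau}$ with $\tau=T\Delta-2\omega\rho$ has measure greater than $\alpha$, and it contains some $\hat g_\ell$. For $y\in\Xi_\B$, rounding changes $\ip{\hat g_\ell}{p-y}$ by at most $\|p-y\|\le\Delta+\rho$. This gives C3.

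The total failure probability is at most $2/n^3+2/n^2+1/(2n)\le1/n$. \qed

\section{Proof of Lemma~\ref{lem:sound}}\label{app:sound}

We work in the block whose instance has value below $1/(24K)$. A \emph{pattern} consists of a two-element set $A\subset\Z_q$ and two-element sets $\Lambda_u\subset[\sigma]$ for $u\in U$. It \emph{covers} a source if the agents of some exit $(A,u,\Lambda_u)$ listen to that source.

\medskip
\noindent\textbf{Step 1: one pattern and one source.}
Fix a pattern. For an edge $e=(u,w)$, put $V_e=\pi_e(\Lambda_u)$, so that $|V_e|\le2$. Call $w\in W$ \emph{thin} if some set $H_w\subset\Z_q$ of size at most $6K$ meets $V_e$ for every edge $e$ at $w$. Otherwise call $w$ \emph{thick}.

Label each $u$ uniformly from $\Lambda_u$, and each thin $w$ uniformly from $H_w$. Every edge at a thin vertex is then satisfied with probability at least $1/(12K)$. Since the value is below $1/(24K)$, more than half of the edges end at thick vertices.

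Let $w$ be thick. We choose edges $e_1,\dots,e_K$ at $w$ so that the sets $V_{e_j}+A$ are pairwise disjoint. After $j<K$ choices, the set
\[
H=\bigcup_{i\le j}(V_{e_i}+A-A)
\]
has at most $6j$ elements, because $|A-A|\le3$. As $w$ is thick, some edge $e_{j+1}$ at $w$ has $V_{e_{j+1}}\cap H=\varnothing$. This is the required disjointness.

Each set $V_{e_j}+A$ has at most four elements. A random set $X$ of density $1/(4t)$ contains it with probability at least $(4t)^{-4}=1/K$, and these $K$ events are independent. So $X$ contains one of the sets with probability at least $1-(1-1/K)^K>1/2$.

It follows that each of the $t$ parts of $R$ gives \eqref{eq:listen} for some $u$ with probability at least $1/4$. A single draw of $R$ is thus uncovered with probability at most
\[
(3/4)^t\le e^{-t/4}\le\frac1{16(d+1)} .
\]
Also $\mathbb E|R|\le q/4$, so a draw is accepted with probability at least $1/2$. A source is therefore uncovered with probability at most $1/(8(d+1))$.

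\medskip
\noindent\textbf{Step 2: all patterns.}
By Chernoff's bound, a fixed pattern leaves at least $Q/(4(d+1))$ sources uncovered with probability at most
\[
\exp\Big(-\frac{Q}{24(d+1)}\Big)=e^{-2F|U|\sigma-2q-\nu}.
\]
There are at most $q^2\sigma^{2|U|}$ patterns. So, with probability at least $1-e^{-\nu}$, every pattern leaves fewer than $Q/(4(d+1))$ sources uncovered. Assume this from now on.

\medskip
\noindent\textbf{Step 3: closed sets.}
Let $\cS$ be $2F$-closed. Every source and hub agent listens to $3F$ relays, so $\cS$ contains a relay. Every relay listens to $3F$ agents in the successors of its node. So, if $\cS$ meets a node, it meets a successor of that node.

Following successors, we reach the entry of our block and then pass through the whole block. This gives a pattern such that $\cS$ meets the exit $(A,u,\Lambda_u)$ for every $u$. An agent of $\cS$ in this exit listens to at most $2F$ sources outside $\cS$. Hence the number of sources of the block outside $\cS$ is less than
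\[
\frac{Q}{4(d+1)}+2F|U|\le\frac{Q}{2(d+1)} .
\]
Thus any $d+1$ sets that are $2F$-closed have a common source. Cores are $2F$-closed, so the network is a Helly network. \qed

\section{Proof of Lemma~\ref{lem:complete}}\label{app:complete}

Put $\delta=1/(64(P+\sqrt\kappa))$. If a linear functional $f$ is at least $c$ on the initial states of an admissible set, then $f(p)\ge c-\delta\|f\|$. We apply this to three kinds of admissible sets.

\medskip
\noindent\textbf{Step 1: the two blocks carry almost all the weight.}
Every agent has at most $F$ in-neighbors of each color. So removing all agents of color $c$ leaves an admissible set, on which $y_c=0$. Hence $y_c(p)\le\delta$ for each $c$. The set $\V$ is also admissible, and all initial states satisfy $\sum_cy_c+\beta_0+\beta_1=1$. Therefore
\begin{equation}\label{eq:total}
\beta_0(p)+\beta_1(p)\ge1-\sqrt{P+2}\,\delta-P\delta\ge\frac{31}{32}.
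\end{equation}

\medskip
\noindent\textbf{Step 2: a labeling gives $q$ admissible sets.}
Let $\lambda$ satisfy all edges of $\mathcal I_a$. For $s\in\Z_q$, put
\[
Z_s=\{(w,\lambda(w)+s):w\in W\}.
\]
These $q$ sets partition $W\times\Z_q$. Let $\B_s$ consist of the hub, all relays and sources of the other block, and the following agents of block $a$:
\begin{itemize}
\item the relays in nodes of the shift selector that admit $s$;
\item in each chain with $s\in A$, and for each $u$, the relays in nodes of the selector for $u$ that admit $\lambda(u)$;
\item the sources with $R\cap Z_s\ne\varnothing$.
\end{itemize}

We check that $\B_s$ is $F$-closed. It contains the entries of both blocks. So its sources, its hub agents and the relays of the other block have no in-neighbor outside it.

Consider a relay of block $a$ in $\B_s$. If its node is not an exit, then by \eqref{eq:selector} at most one successor is left out. This accounts for at most $F$ in-neighbors. If its node is an exit, its successor is an entry that lies in $\B_s$. An exit $(A,u,\Lambda)$ also listens to sources. For such an exit in $\B_s$, we have $s\in A$ and $\lambda(u)\in\Lambda$. By \eqref{eq:listen}, each of these sources has $(w,\lambda(w)+s)\in R$ for some $w$, so it lies in $\B_s$. Hence $\B_s$ is admissible.

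\medskip
\noindent\textbf{Step 3: block $a$ carries little weight.}
Define the linear functionals
\[
f_s=J\!\!\sum_{(w,v)\in Z_s}\!\!z_{a,w,v}-\beta_a,\qquad \bar f=\frac1q\sum_{s\in\Z_q}f_s .
\]
At a source of block $a$, $f_s$ equals $|R\cap Z_s|-1$. At all other initial states it is zero. So $f_s\ge0$ on $\Xi_{\B_s}$. Also $\|f_s\|^2=J^2|W|+1\le9\kappa$. Averaging over $s$ gives
\[
\bar f(p)\ge-3\sqrt\kappa\,\delta .
\]

On the other hand, $\bar f+\beta_a/2$ equals $|R|/q-1/2\le0$ at a source of block $a$, and is zero at all other initial states. Its squared norm is $J^2|W|/q+1/4\le9\kappa$. Since $\V$ is admissible,
\[
\bar f(p)+\beta_a(p)/2\le3\sqrt\kappa\,\delta .
\]
Therefore $\beta_a(p)\le12\sqrt\kappa\,\delta<1/4$. By \eqref{eq:total}, $\beta_{1-a}(p)>1/2>\beta_a(p)$. \qed

\end{document}
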